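# A DIMENSION THRESHOLD FOR THE CONVERGENCE OF ON-LINE Q-LEARNING WITH DISCRETIZED JUMP DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When Q-Learning runs on-line on a discretized state space, its own decisions change the distribution of states inside each cell. This paper studies ε-greedy Q-Learning for controlled jump processes with a $d$-dimensional continuous state, finitely many modes and decisions, smooth positive transition data and regular reward noise. On rectangular grids of size $h$, the asymptotic error at the cell centres is $O(h^2)$, but convergence depends on $d$. For $d=1$ and generic data, the iterates converge almost surely on all but a fraction $O(h)$ of grids. For $d\ge3$ there is an open set of problems for which, on all but a fraction $O(h)$ of grids, they almost surely oscillate forever with amplitude of exact order $h^2$. For $d=2$ the fraction of oscillating grids can be arbitrarily close to one. For $d\ge11$ an open set of problems oscillates on every sufficiently fine grid of bounded aspect ratio.

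**Keywords:** Q-Learning, discretization, perceptual aliasing, convergence analysis, Markov decision problems, lattice points.

## 1. INTRODUCTION

Q-Learning converges for finite Markov decision problems (Watkins, 1989), and discretized dynamic programming approximates continuous ones (Bertsekas, 1975; Chow and Tsitsiklis, 1991). The IFAC paper from which this work starts, cited as (Source), combines these facts for off-line learning. It closes by asking whether the on-line algorithm converges despite perceptual aliasing.

For a fixed ergodic exploration policy the answer is yes (Singh et al., 1995; Kara et al., 2023). When exploration depends on the current table, fixed points and limit sets have been studied (Perkins and Pendrith, 2002; Gopalan and Thoppe, 2022). Oscillating examples are also known (Gordon, 1996; Young and Sutton, 2020), and Satpathy (2026) proves almost sure, robust cycling under logit exploration. Each of these examples uses one fixed aggregation of a finite problem. They leave open the hope that a typical smooth problem is safe once its grid is fine enough.

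This paper shows that, for jump dynamics, this hope is justified on most grids in dimension one and is false in every higher dimension. The problems satisfy the compactness and Lipschitz assumptions of (Source). The negative results hold for unmodified ε-greedy Q-Learning, for every discount factor and every constant exploration rate in $(0,1)$.

The reason is a count. Aliasing moves a table entry by about $h^2$, so it can affect the decision only in cells centred within about $h^2$ of a switching surface. A typical grid has about $h^{2-d}$ such cells. Explicit inequalities are given under which one suitably placed cell prevents convergence with probability one.

## 2. MARKOV DECISION PROBLEMS WITH JUMP DYNAMICS

The state is $x=(y,z)\in S=[0,1]^d\times Z$, where $Z$ is a finite set of modes. The decision set $U$ is finite, with $|U|\ge2$; it may be a fixed grid in a continuum of decisions. After decision $u$, one of two things happens:

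1. With probability $P(z'|x,u)$, the position $y$ stays unchanged and the mode becomes $z'$.
2. Otherwise the state jumps to $x'$, with sub-probability density $p(x'|x,u)$.

Thus $\sum_{z'}P(z'|x,u)+\int p(x'|x,u)\,dx'=1$. Uniformized continuous-time jump processes have this form. So do finite tasks with a continuous context that is occasionally redrawn.

The mean reward is $g(x,u)$ and the discount factor is $\gamma\in(0,1)$. The following is assumed for some constant $L$.

**A.1:** The functions $g,P,p$ have $C^3$ norm at most $L$ in their continuous variables, and $P,p\ge1/L$.

**A.2:** Given $(x_k,u_k)$, the reward $r_k$ is independent of the past and of the transition. It satisfies $|r_k|\le L$ and has variance at least $1/L$. With respect to some fixed measure it has a positive density whose logarithm is $L$-Lipschitz in $y$.

For example, rewards $\pm R$ with mean $g$ satisfy A.2 when $R$ and $L$ are large. To recover the model of (Source), take as noise the jump indicator, the new mode, the jump destination and the reward. Open sets of problems refer to the $C^3$ topology on $(g,P,p)$.

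With $V^*=\max_uQ^*$, the optimality equation is

$$Q^*(y,z,u)=\hat g(y,z,u)+\gamma\sum_{z'}P(z'|y,z,u)V^*(y,z'),\tag{1}$$

where $\hat g(x,u)=g(x,u)+\gamma\int p(x'|x,u)V^*(x')\,dx'$.

For fixed $y$, Equation (1) belongs to a finite problem, called the *local problem*. The function $\hat g$ is $C^3$, so $V^*(\cdot,z)$ is a maximum of finitely many $C^3$ functions. Conversely, any $C^3$ function $\hat g$ can be prescribed: solve (1) and put $g=\hat g-\gamma\int pV^*$. This correspondence is continuous in both directions.

## 3. DISCRETIZATION PROCEDURE

Fix $\beta>1$. A *grid of size* $h\le1$ cuts axis $j$ at the points $o_j+h_j\mathbb Z$, where $h\le h_j\le\beta h$. Its cells $S_i\subset[0,1]^d$ are boxes, truncated at the boundary, with centres $y^i$ and volumes $|S_i|>0$.

In a *random grid* the axes are independent, $h_j$ is uniform on $[h,\beta h]$, and $o_j$ is uniform modulo $h_j$. A *fraction of grids* means a probability under this law. The grid stays fixed during learning.

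A table has entries $e=(i,z,u)$ and is also read as a function that is constant on cells. Let $\chi_k(e)$ indicate that entry $e$ is visited at time $k$, and let $N_k(e)=\sum_{j<k}\chi_j(e)$. From any initial state and table, on-line Q-Learning is

$$Q_{k+1}(e)=Q_k(e)+\alpha_k(e)\chi_k(e)\delta_k,\qquad \delta_k=r_k+\gamma V_k(x_{k+1})-Q_k(x_k,u_k),\tag{2}$$

where $V_k=\max_uQ_k$ and $\alpha_k(e)=\alpha(N_k(e)+1)$.

**B.1:** With fixed probability $\varepsilon\in(0,1)$ the decision is uniform on $U$. Otherwise it maximizes $Q_k(x_k,\cdot)$, with ties broken in a fixed order.

**B.2:** $\alpha(n)$ is nonincreasing, $n\alpha(n)$ is nondecreasing, $1/L\le\alpha(1)\le1$, and $\sum\alpha(n)^2<\infty$.

The rates $n^{-\omega}$, $1/2<\omega\le1$, satisfy B.2. Assumptions A.1–A.2 and B.1–B.2 hold throughout. Using the maximum norm, define

$$Q^\circ(i,z,u)=Q^*(y^i,z,u),\qquad \Omega=\limsup_{k,l\to\infty}\|Q_k-Q_l\|.$$

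The iterates converge exactly when $\Omega=0$.

The conditions for oscillation concern one switching point.

**C.1:** The states with more than one optimal decision have measure zero. There is a state $(y^\circ,z^\circ)$, with $y^\circ$ interior, at which exactly two decisions, called 0 and 1, are optimal. At $(y^\circ,z)$, $z\ne z^\circ$, the optimal decision is unique.

For $b=0,1$, let $\pi^b:Z\to U$ be the optimal local policy at $y^\circ$ with $\pi^b(z^\circ)=b$. Given local rewards $\rho(z,u)$, solve

$$q(z,u)=\rho(z,u)+\gamma\sum_{z'}P(z'|y,z,u)\,q(z',\pi^0(z')),$$

and define the linear functional $\Gamma_y(\rho)=q(z^\circ,1)-q(z^\circ,0)$. Put $\Gamma=\Gamma_{y^\circ}$ and $G(y)=\Gamma_y(\hat g(y,\cdot,\cdot))$.

Suppose instead that $q$ solves the local *optimality* equation with rewards $\rho$, and that $\pi^0$ or $\pi^1$ is greedy for $q$. Then $D=q(z^\circ,1)-q(z^\circ,0)$ satisfies

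$$\Gamma_y(\rho)=D-\theta D^+,\qquad -\tfrac1{1-\gamma}\le\theta<1.\tag{3}$$

Indeed, $q$ solves the linear equation with rewards $\rho+\gamma P(z^\circ|\cdot)D^+$. This gives $\theta=k_1-k_0$, where $k_u$ is the expected discounted number of later visits to $z^\circ$ after $(z^\circ,u)$ in the local problem under $\pi^0$. The bounds follow from $0\le k_1\le\gamma(1+k_0)$ and $k_0\le1/(1-\gamma)$. In particular, $G=0$ is the switching surface near $y^\circ$.

Let $\nu_*$ be the invariant state-decision law of the policy that is ε-greedy for $Q^*$, and let $J(x')=\int p(x'|x,u)\,d\nu_*$. Let $\mu^b(u|z)$ be the ε-greedy version of $\pi^b$, and let $P^b(y)$ be the substochastic matrix it induces on $Z$. Define

$$\nu^b(y,\cdot)=J(y,\cdot)\,(I-P^b(y))^{-1},$$

$$f_{z,u}(y)=\hat g(y,z,u)+\gamma\sum_{z'}P(z'|y,z,u)V^*(y^\circ,z'),$$

$$\Delta_{z,u}=\frac1{12}\sum_{j=1}^d t_j\,\partial_jf_{z,u}(y^\circ)\;\partial_j\log\frac{\nu^1}{\nu^0}(y^\circ,z),\qquad t_j=(h_j/h)^2.\tag{4}$$

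To leading order, $h^2\Delta_{z,u}$ is the change in the mean learning target when a cell changes its greedy decision from 0 to 1. Let $\kappa=1+|U|(1-\varepsilon)/\varepsilon$ be the ratio of greedy to non-greedy probabilities. The next two conditions are required for all $t\in[1,\beta^2]^d$.

**C.2:** $\Gamma(\Delta)<0$.

**C.3:** $s\,\Delta_{z^\circ,1}>\Delta_{z^\circ,0}$ for all $s\in[\kappa^{-2},\kappa^2]$.

Under C.3, preferring a decision first makes it look better. Under C.2, it looks worse once the other entries have adjusted.

## 4. CONVERGENCE ANALYSIS

Unless stated otherwise, $c,C>0$ depend only on $L,\gamma,\varepsilon,\beta,d,|Z|,|U|$. Let $\mathcal F_k$ be the history up to $x_k$, including jump times, and let $\mathcal F'_k$ also contain $u_k$.

Since $p\ge1/L$, the kernel $\mathsf P$ of any stationary policy contracts total variation by a fixed factor. Hence, for bounded $\varphi$ of invariant mean zero, the Poisson equation $\Theta-\mathsf P\Theta=\varphi$ has a solution with $\|\Theta\|\le C\|\varphi\|$. Its use in stochastic approximation is classical (Benveniste et al., 1990).

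**Theorem 1:** On every grid of size $h$, the following hold with probability one.

(a) $\limsup_k\|Q_k-Q^\circ\|\le Ch^2$. In particular, $\Omega\le 2Ch^2$.

(b) If the greedy policy is eventually equal to some $\pi$, then $Q_k$ converges to a deterministic table $Q^\pi$.

*Proof:* The iterates are bounded, and every entry is visited with positive lower frequency. By B.2, $\sum_k\alpha_k(e)^2<\infty$ and $\sum_k\alpha_k(e)\chi_k(e)=\infty$.

Fix $e$. Write $X_k\preceq X'_k$ if $X_k\le X'_k+Z_k$ for large $k$, where $\sum\alpha_kZ_k$ converges. Bounded martingale differences are admissible terms $Z_k$. By summation by parts, so are increments of bounded sequences.

For a table $\bar Q$, put $\bar V=\max_u\bar Q$ and $\xi_k=r_k+\gamma\bar V(x_{k+1})-\bar Q(x_k,u_k)$. Then

$$\pm\chi_k\xi_k\preceq a\chi_k\ \text{ for all }e\quad\Longrightarrow\quad\limsup\|Q_k-\bar Q\|\le\frac a{1-\gamma}.\tag{5}$$

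To see this, let $M$ be the limit superior and $E_k=Q_k(e)-\bar Q(e)$. For any $a'>a+\gamma M$ and large $k$,

$$E_{k+1}\le(1-\alpha_k\chi_k)E_k+\alpha_k\chi_ka'+\alpha_kZ_k.$$

Adding the vanishing tail $\sum_{j\ge k}\alpha_jZ_j$ to $E_k$ removes the last term and changes $a'$ by a vanishing amount. So $\limsup E_k\le a'$. The same holds for $-E_k$, hence $M\le a+\gamma M$.

Next let $V^\circ=\max_uQ^\circ$. For any $C^2$ function $\varphi$,

$$\Big|\int\varphi(y)\,(V^\circ-V^*)(y,z)\,dy\Big|\le Ch^2\|\varphi\|_{C^2}.\tag{6}$$

Indeed, $V^*(\cdot,z)$ is Lipschitz and semiconvex. On each axis-parallel line, the derivative of $\varphi V^*$ therefore has variation at most $C\|\varphi\|_{C^2}$. The midpoint rule on that line errs by at most $Ch^2$ times this variation. Applying this to one coordinate at a time, and using $\int_{S_i}\varphi=|S_i|(\varphi(y^i)+O(h^2\|\varphi\|_{C^2}))$, gives (6).

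For $e=(i,z,u)$ and $y\in S_i$, define the residual of $\bar Q$:

$$F_e(y)=g(y,z,u)+\gamma\sum_{z'}P(z'|y,z,u)\bar V(i,z')+\gamma\int p(x'|y,z,u)\bar V(x')\,dx'-\bar Q(e).\tag{7}$$

On a visit to $e$, $E[\xi_k|\mathcal F'_k]=F_e(y_k)$. If $\|\bar Q-Q^\circ\|\le Ch^2$, then (1) and (6) give

$$F_e(y)=\nabla F_e(y^i)\cdot(y-y^i)+O(h^2),\qquad|\nabla F_e|\le C.\tag{8}$$

To prove (a), take $\bar Q=Q^\circ$. Let $m_k$ be the time since the last jump; the finitely many steps before the first jump can be ignored. Let $\mathcal G_k$ record everything in $\mathcal F'_k$, except that the position held since the last jump is known only through its cell. This is a filtration to which the algorithm is adapted.

By Bayes' formula, the density of $y_k$ on its cell, given $\mathcal G_k$, is proportional to a product of one factor $p$, $m_k$ factors $P$ and $m_k$ reward densities. Its logarithm is $C(1+m_k)$-Lipschitz. Therefore

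$$|E[y_k-y^i|\mathcal G_k]|\le Ch^2(1+\min(m_k,1/h)).$$

Put $\iota_k=1\{y_k\in S_i\}$ and $H_k=\iota_k\min(m_k,1/h)$. By (8), $\pm\chi_k\xi_k\preceq Ch^2(\chi_k+H_k)$. Assumptions A.1 and B.1 give

$$E[H_{k+1}|\mathcal F'_k]\le(1-c)(H_k+\iota_k),\qquad E[\chi_{k+1}|\mathcal F'_k]\ge c\,\iota_k.$$

Hence $H_k\preceq C\iota_k\preceq C\chi_k$, and (5) proves (a).

For (b), average the Bellman operator over each cell and mode, using the invariant law of the ε-greedy version of $\pi$. This is a contraction; let $\bar Q=Q^\pi$ be its fixed point. Once the greedy policy equals $\pi$, the quantity $E[\chi_k\xi_k|\mathcal F_k]$ is a function of $x_k$ with invariant mean zero. It therefore equals $\Theta(x_k)-E[\Theta(x_{k+1})|\mathcal F_k]$ for a bounded $\Theta$, and (5) applies with $a=0$. Q.E.D.

**Theorem 2:** Let $d=1$. For each problem in an open dense set there is a constant $C'$ such that, on all but a fraction $C'h$ of the grids of size $h$, $Q_k$ converges almost surely to a deterministic table.

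*Proof:* For a local policy $\pi:Z\to U$ and $u\ne\pi(z)$, let $a^\pi_{z,u}(y)$ be the advantage of $u$ at $z$ when $\pi$ is evaluated in the local problem. Require all zeros of these finitely many functions to be simple. This is an open condition. Adding a constant to $\hat g(\cdot,z,u)$ adds the same constant to $a^\pi_{z,u}$, so the theorems of Sard and Fubini show that it is dense.

The gap between the two largest values of $Q^*(y,z,\cdot)$ is one of the numbers $|a^\pi_{z,u}(y)|$. So the positions at which some gap is at most $3Ch^2$ have measure $O(h^2)$. The centres of a random grid have intensity $O(1/h)$, and hence miss this set with probability $1-O(h)$.

On such a grid, Theorem 1(a) makes the greedy policy eventually equal to that of $Q^\circ$. Theorem 1(b) completes the proof. Q.E.D.

Call a grid *$(r,K,\tau)$-resonant* if every number in $[-K,K]$ is within $\tau$ of $G(y^i)/h^2$ for some centre with $\|y^i-y^\circ\|\le r$.

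**Theorem 3:** Assume C.1–C.3. There are $r,K,\tau,\vartheta,h_0>0$ such that, on every $(r,K,\tau)$-resonant grid of size $h\le h_0$,

$$\Omega>\vartheta h^2\quad\text{with probability one.}$$

If only C.1–C.2 hold, then on such grids the greedy policy almost surely changes infinitely often.

The numbers $r,K,\tau,\vartheta$ depend only on the standing constants and on lower bounds for the slack in C.2–C.3, the loss of the non-optimal decisions at $y^\circ$, and the distance of $y^\circ$ from the boundary.

*Proof:* Below, $o(1)$ denotes a quantity bounded by $C(r+\vartheta)$ plus a deterministic function of $h$ that tends to zero. Only that function depends on further features of the problem.

Consider a path with $\Omega\le\vartheta h^2$, and let $\bar Q$ be a limit point of $Q_k$. Then $\limsup\|Q_k-\bar Q\|\le\vartheta h^2$, and (8) holds by Theorem 1.

Write $\langle X_k\rangle$ for the limit of $T^{-1}\sum_{k<T}X_k$ along a subsequence on which the finitely many averages below converge. By the martingale strong law, bounded terms may be replaced inside $\langle\cdot\rangle$ by their conditional expectations. The randomness of $\bar Q$, and of the cell chosen below, is harmless. There are finitely many cells, and every test function that depends on $\bar Q$ lies in a fixed finite-dimensional space.

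For a fixed Borel set $A$, A.1 gives $E[1_A(y_{k+1})|\mathcal F_k]\le(1-c)1_A(y_k)+C|A|$. Thus

$$\limsup_T\frac1T\sum_{k<T}1_A(y_k)\le C|A|.\tag{9}$$

*Step 1: choice of a cell.* Consider a cell with $\|y^i-y^\circ\|\le r$, and abbreviate its entries to $e=(z,u)$. For small $r,h$ and large $k$, its greedy policy is $\pi^{b_k}$ for some $b_k\in\{0,1\}$.

Let $h^2R^b_e$ be the mean of $F_e$ over $S_i$ with weight $\nu^b(\cdot,z)$. Taylor expansion gives

$$R_e^b=h^{-2}F_e(y^i)+B_e^b+o(1),\tag{10}$$

$$B^b_e=\sum_jt_j\Big(\tfrac1{24}\partial_j^2f_e+\tfrac1{12}\partial_jf_e\,\partial_j\log\nu^b(\cdot,z)\Big)(y^\circ).$$

In particular, $R^b_e$ is bounded, $B^1-B^0=\Delta$, and $R^1_e-R^0_e=\Delta_e+o(1)$.

By (6) and Theorem 1, the functions

$$M_e(y)=\gamma h^{-2}\int p(x'|y,z,u)(\bar V-V^*)(x')\,dx'$$

and their gradients are bounded by $C$. Choose a deterministic bound $K$ for $|\Gamma(M(y^\circ)+\frac12(B^0+B^1))|$, and choose $0<\tau\le\frac14\min_t|\Gamma(\Delta)|$. By resonance, the cell can be chosen so that

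$$\big|h^{-2}G(y^i)+\Gamma\big(M(y^\circ)+\tfrac12(B^0+B^1)\big)\big|\le\tau.\tag{11}$$

Let $D_k=Q_k(i,z^\circ,1)-Q_k(i,z^\circ,0)$, and let $\bar D$ be the same difference for $\bar Q$. By (7), $\bar Q(i,\cdot,\cdot)$ solves the local optimality equation at $y^i$ with rewards

$$\rho=\hat g(y^i,\cdot,\cdot)+h^2M(y^i)-F(y^i).$$

Suppose $R^b_e=o(1)$ for all $e$. Then (10), (11) and C.2 give $(2b-1)\Gamma_{y^i}(\rho)\le-(\tau-o(1))h^2$. By (3),

$$R_e^b=o(1)\ \text{ for all }e\quad\Longrightarrow\quad(2b-1)\bar D\le-c\tau h^2.\tag{12}$$

So a table fitted to either greedy decision strictly prefers the other.

*Step 2: averages under switching.* Let $\sigma=\langle|b_{k+1}-b_k|\rangle$. By (9), $\sigma\le C|S_i|$. Put

$$n^b_e=\mu^b(u|z)\,|S_i|^{-1}\int_{S_i}\nu^b(y,z)\,dy\in[c,C].$$

Let $W_k=w_k1\{b_k=b\}$, where $w_k$ is $\mathcal F_k$-measurable, $|w_k|\le C$, and $w_{k+1}-w_k\to0$. The claim is that

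$$\langle W_k\chi_k(e)F_e(y_k)\rangle=h^2|S_i|\big(\langle W_k\rangle n_e^bR_e^b+o(1)\big)+O(h\sigma).\tag{13}$$

Define

$$\psi(y,z')=1_{S_i}(y)\,[(I-P^b(y))^{-1}]_{z'z}\,\mu^b(u|z)F_e(y),\qquad\Psi(x,v)=\int p(x'|x,v)\psi(x')\,dx'.$$

By (8), $\|\psi\|\le Ch$ and $\|\Psi\|\le Ch^2|S_i|$. By the definition of $\nu^b$, $\int\Psi\,d\nu_*=h^2|S_i|n^b_eR^b_e$. When $b_k=b$,

$$E[\chi_k(e)F_e(y_k)|\mathcal F_k]=\psi(x_k)-E[\psi(x_{k+1})|\mathcal F_k]+E[\Psi(x_k,u_k)|\mathcal F_k].$$

Multiply by $W_k$ and sum by parts. Since $\langle|W_{k+1}-W_k|\rangle\le C\sigma$, the left side of (13) equals $\langle W_k\Psi(x_k,u_k)\rangle+O(h\sigma)$.

For large $k$, the greedy decision is the optimal decision at $x_k$ unless the gap of $Q^*(x_k,\cdot)$ is at most $Ch$. By C.1 and (9), these exceptional times have frequency $o(1)$. At all other times the Poisson equation of the policy defining $\nu_*$ gives

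$$E[\Psi(x_k,u_k)|\mathcal F_k]-\int\Psi\,d\nu_*=\Theta(x_k)-E[\Theta(x_{k+1})|\mathcal F_k],\qquad\|\Theta\|\le C\|\Psi\|.$$

A second summation by parts bounds $|\langle W_k(\Psi-\int\Psi\,d\nu_*)\rangle|$ by $C\|\Psi\|(\sigma+o(1))$. This proves (13).

Also, $\chi_k(e)\delta_k=(Q_{k+1}(e)-Q_k(e))/\alpha_k(e)$, where $1/\alpha_k(e)$ is nondecreasing and at most $L(N_k(e)+1)$. Summation by parts and (9) give $|\langle\chi_k(e)\delta_k\rangle|\le C\vartheta h^2|S_i|$. On late visits to $e$, $E[\delta_k|\mathcal F'_k]=F_e(y_k)+O(\vartheta h^2)$. Hence

$$\langle\chi_k(e)F_e(y_k)\rangle=o(1)\,h^2|S_i|.\tag{14}$$

*Step 3: the decision cannot settle.* Suppose $b_k=b$ eventually. Then $\sigma=0$ and $(2b-1)\bar D\ge0$. Equations (13) and (14) give $R_e^b=o(1)$ for all $e$, which contradicts (12).

A greedy policy that settles gives $\Omega=0$ by Theorem 1(b). So the assertion under C.1–C.2 is proved.

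*Step 4: the decision cannot keep switching.* If $b_k$ changes infinitely often, then $|\bar D|\le2\vartheta h^2$ and, eventually, $|D_k|\le5\vartheta h^2$. Use the indices 0 and 1 for the entries $(z^\circ,0)$ and $(z^\circ,1)$, and put

$$Y_k=\frac{D_k}{\alpha_k(0)},\qquad s_k=\frac{\alpha_k(1)}{\alpha_k(0)},\qquad X_k=(s_k\chi_k(1)-\chi_k(0))\,\delta_k.$$

By B.1, the limit points of $N_k(1)/N_k(0)$ lie in $[\kappa^{-1},\kappa]$. By B.2, so do those of $s_k$, and $s_{k+1}-s_k\to0$. In averages, $s_k$ may therefore be truncated at $2\kappa$.

Assumption B.2 also gives $0\le1/\alpha(n+1)-1/\alpha(n)\le L$. Consequently, for large $k$,

$$Y_{k+1}-Y_k=X_k+O(\vartheta h^2\chi_k(0)),\qquad|X_k|\le C,\qquad|Y_k|\le C\vartheta h^2|S_i|\,k.\tag{15}$$

The next argument is a discrete form of Tanaka's local time formula. Let

$$\Phi(Y)=\log\cosh Y,\qquad\Lambda=\langle\Phi''(Y_k)(\chi_k(0)+\chi_k(1))\rangle.$$

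A switch requires an update of one of the two entries at a time when $|Y_k|\le C$. Thus $\sigma\le C\Lambda$. For $|X|\le C$,

$$\Phi(Y+X)-\Phi(Y)\ge\Phi'(Y)X+c\,\Phi''(Y)X^2.$$

Moreover, $E[\delta_k^2|\mathcal F'_k]\ge1/L$ by A.2, $|\Phi'(Y_k)-(2b_k-1)|\le\Phi''(Y_k)$, and $|F_e|\le Ch$. Averaging the increments of $\Phi(Y_k)$ and using (15) gives

$$(c-Ch)\Lambda+\big\langle(2b_k-1)\big(s_k\chi_k(1)F_1(y_k)-\chi_k(0)F_0(y_k)\big)\big\rangle\le o(1)\,h^2|S_i|.\tag{16}$$

By (13), the average in (16) is $O(h^2|S_i|+h\Lambda)$. For small $h$ it follows that $\sigma\le C\Lambda\le Ch^2|S_i|$. The term $O(h\sigma)$ in (13) can therefore be absorbed into its $o(1)$.

Put $\lambda_b=\langle1\{b_k=b\}\rangle$ and $\bar n_e=\lambda_0n^0_e+\lambda_1n^1_e$. Equations (13) and (14) give $\lambda_0n_e^0R_e^0+\lambda_1n_e^1R_e^1=o(1)$. Together with (10), this yields

$$R^1_e=\frac{\lambda_0n_e^0}{\bar n_e}\Delta_e+o(1),\qquad R^0_e=-\frac{\lambda_1n_e^1}{\bar n_e}\Delta_e+o(1).\tag{17}$$

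Write $\langle s_k1\{b_k=b\}\rangle=\lambda_bs^b$ with $s^b\in[\kappa^{-1},\kappa]$. The ε-greedy probabilities satisfy $n_1^0n_1^1=n_0^0n_0^1$ and $\bar n_0/\bar n_1\in[\kappa^{-1},\kappa]$. Substituting (13) and (17) into (16) gives

$$2\lambda_0\lambda_1\frac{n_0^0n_0^1}{\bar n_0}\left[\frac{s^0+s^1}2\,\frac{\bar n_0}{\bar n_1}\,\Delta_1-\Delta_0\right]\le o(1).$$

By C.3, the bracket is bounded below by a positive constant. So $\min(\lambda_0,\lambda_1)$ is as small as desired when $r,\vartheta,h$ are small. By (17), for the other value of $b$, so are all the $R_e^b$.

Then (12) gives $|\bar D|\ge c\tau h^2$. This contradicts $|\bar D|\le2\vartheta h^2$ when $\vartheta$ is small. Q.E.D.

It remains to find resonant grids. Part (a) below uses the Fourier variance method of Kendall (1948), with random dilations as in Krieg and Novak (2017).

Part (b) uses the following theorem of Bentkus and Götze (1997). Let $n\ge9$, and let $\mathsf q$ be a quadratic form on $\mathbb R^n$ whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Then, uniformly in $\mathsf q$, $a\in\mathbb R^n$ and $s\ge1$,

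$$\#\{l\in\mathbb Z^n:\mathsf q(l-a)\le s\}=\mathrm{vol}\{\mathsf q\le s\}\,(1+O(1/s)).\tag{18}$$

**Theorem 4:** Fix $r,K,\tau>0$, with $r$ less than the distance of $y^\circ$ from the boundary, and let $G(y^\circ)=0$.

(a) Let $d\ge2$, and suppose $0<\eta_0\le|\partial_jG|\le\eta$ for all $j$ on $\|y-y^\circ\|\le r$. For small $h$, the fraction of non-resonant grids is at most $C_1(h+\eta h^{d-2})$. Here $C_1$ depends only on $r,K,\tau,d,\beta,\eta/\eta_0$.

(b) Let $d\ge11$ and $G_1(y)=(y_1-\frac12)+\sum_{j\ge2}(y_j-\frac12)^2$. There is $C_2=C_2(d,\beta)$ with the following property. If $0<\eta\le\tau/C_2$, $G/\eta$ is sufficiently $C^3$-close to $G_1$, and $y^\circ$ is sufficiently close to the centre of the cube, then every sufficiently fine grid is resonant.

*Proof:* (a) For bounded, compactly supported $\varphi$ on $\mathbb R$, put $I_j\varphi=h_j\sum_l\varphi(o_j+(l+\frac12)h_j)$. Its mean is $\int\varphi$. Parseval's identity in $o_j$ shows that its variance is $E\sum_{l\ne0}|\hat\varphi(l/h_j)|^2$.

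The density of $1/h_j$ is at most $Ch$, and $\sum_{s\le l\le\beta s}1/l\le1+\log\beta$ for all $s>0$. By Plancherel's theorem,

$$E(I_j\varphi)^2\le\Big(\int\varphi\Big)^2+Ch\|\varphi\|_2^2.$$

For a function of $d$ variables, apply this to each coordinate in turn:

$$\mathrm{Var}(I_1\cdots I_d\varphi)\le\sum_{\emptyset\ne A\subset\{1,\dots,d\}}(Ch)^{|A|}\|\varphi_A\|_2^2,\tag{19}$$

where $\varphi_A$ is obtained by integrating out the coordinates outside $A$.

Cover $[-K,K]$ by finitely many intervals of length $\tau$. For one of them, let $\varphi$ be the indicator of the points with $\|y-y^\circ\|\le r$ at which $G/h^2$ lies in that interval. For small $h$, its integral $v$ is at least a constant times $h^2/\eta$, with the dependence allowed for $C_1$.

For proper $A$, $\varphi_A\le\tau h^2/\eta_0$, so $\|\varphi_A\|_2^2=O(v^2)$. For the full set, $\|\varphi\|_2^2=v$. By (19) and Chebyshev's inequality, no centre falls in this set with probability $O(h+h^d/v)$. A union bound over the intervals proves (a).

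(b) Put $\tilde G=G/\eta$, and fix a level $a$ with $|a|\le Kh^2/\eta$. Write $y=(y_1,y_2,y'')$, and let

$$m(y_1,y_2)=\min_{y''}\tilde G,\qquad m_1(y_1)=\min_{y_2}m.$$

By the implicit function theorem, the minimizers are near the centre, $m_1'$ is near 1, and $\partial_2^2m$ is near 2. The coordinates of a cell centre are now chosen in three stages.

First choose $y_1$ with $h\le a-m_1(y_1)\le Ch$.

Next move $y_2$ through the centre coordinates, away from its minimizer. The function $m$ reaches $a$ within distance $O(h^{1/2})$, by steps of size $O(h^{3/2})$. So some $y_2$ gives $h^{3/2}\le a-m\le Ch^{3/2}$.

Finally, for $y''$ within $O(h^{3/4})$ of its minimizer, $\tilde G-m$ equals its quadratic Taylor term up to $O(h^{9/4})$. In lattice coordinates, and divided by $h^2$, this term is a shifted form in $d-2\ge9$ variables with eigenvalues in $[\frac12,2\beta^2]$. By (18), for a sufficiently large constant $C_0$, it takes a value in $(s,s+C_0]$ for every large $s$. Take $s=(a-m)/h^2$.

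This gives a centre within $r$ of $y^\circ$ with $|\tilde G(y^i)-a|\le(C_0+1)h^2$. Put $C_2=C_0+1$. Q.E.D.

Call a grid *oscillating* if $\vartheta h^2\le\Omega\le Ch^2$ almost surely, from every initial state and table, with constants independent of the grid.

**Theorem 5:** Fix any $\gamma,\varepsilon\in(0,1)$ and $\beta>1$.

(a) If $d\ge3$, C.1–C.3 hold, and all $\partial_jG(y^\circ)$ are nonzero, then all but a fraction $O(h)$ of the grids of size $h$ are oscillating.

In the remaining parts, $|Z|=|U|=2$ and $L$ is any sufficiently large constant.

(b) For every $d\ge3$, the hypotheses of (a) hold on a nonempty open set of problems.

(c) For $d=2$ and every $\delta>0$, there is a nonempty open set of problems for which, for all small $h$, at least a fraction $1-\delta$ of grids are oscillating.

(d) For every $d\ge11$, there is a nonempty open set of problems for which every sufficiently fine grid is oscillating. This includes the uniform grids of side $1/n$.

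*Proof:* Part (a) follows from Theorems 1, 3 and 4(a), after decreasing $r$ if necessary.

For the other parts, take $Z=\{A,B\}$, $U=\{0,1\}$ and $y^\circ=(\frac12,\dots,\frac12)$. Put $\zeta(y)=(1+y_1)/8$. Let every $P(z'|y,z,u)$ equal $\frac14$, except

$$P(B|y,A,1)=\tfrac14+\zeta(y).$$

With the remaining probability, the state jumps uniformly on $S$. With $\gamma'=\gamma(4-\gamma)/(4-2\gamma)$, prescribe

$$\hat g(y,A,0)=0,\qquad\hat g(y,B,u)=-(y_1-\tfrac12)-u,$$

$$\hat g(y,A,1)=\eta G_0(y)+\gamma'\zeta(y)(y_1-\tfrac12).$$

Here $G_0=\sum_j(y_j-\frac12)$ for (b) and (c), and $G_0=G_1$ for (d). For $0<\eta\le1$, A.1 holds strictly with one large $L$, and two-valued rewards satisfy A.2.

In mode $B$, decision 0 is better by 1 everywhere. For local rewards with $\rho(A,0)=0$, solving the two equations for $\pi^0$ gives

$$\Gamma_y(\rho)=\rho(A,1)+\gamma'\zeta(y)\rho(B,0).$$

Hence $G=\eta G_0$. By (3), ties occur only on $\{G=0\}$, so C.1 holds. Also $V^*(y^\circ,\cdot)=0$, so $f_{z,u}=\hat g(\cdot,z,u)$.

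The inflow $J$ is constant. With $q_0=\varepsilon/2$ and $q_1=1-\varepsilon/2$,

$$\nu^b(y,A)=\frac{4J}{2-q_b\zeta(y)},\qquad\nu^b(y,B)=(1+q_b\zeta(y))\,\nu^b(y,A).$$

Let $\ell_z=\partial_1\log(\nu^1/\nu^0)(y^\circ,z)$; the other partial derivatives vanish. Both $q/(2-q\zeta)$ and $q/(1+q\zeta)$ increase strictly with $q$, so $\ell_B>\ell_A>0$. Equation (4) gives

$$\Delta_{A,0}=0,\qquad\Delta_{A,1}=\frac{t_1}{12}\big(\eta+\gamma'\zeta(y^\circ)\big)\ell_A>0,$$

$$\Gamma(\Delta)=\frac{t_1}{12}\big[\eta\ell_A-\gamma'\zeta(y^\circ)(\ell_B-\ell_A)\big].$$

Thus C.2–C.3 hold for all small $\eta$, with slack independent of $\eta$.

Now perturb $(g,P,p)$ in $C^3$ by an amount small compared with $\eta$. Decision 0 remains strictly optimal in mode $B$, and $G/\eta$ remains $C^3$-close to $G_0$. So ties still have measure zero, and there is a switching point near the centre. The inflow remains $C^1$-close to a constant, whose value does not affect (4).

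Therefore C.1–C.3 persist, and Theorem 3 applies with $r,K,\tau$ independent of $\eta$ and of the perturbation. This proves (b).

For $d=2$, Theorem 4(a) bounds the non-resonant fraction by a constant times $h+\eta$, with the constant independent of $\eta$. A small $\eta$ proves (c). For $d\ge11$, choose $\eta\le\tau/C_2$ and apply Theorem 4(b), which proves (d). Q.E.D.

## 5. DISCUSSIONS

On every grid considered here, off-line Q-Learning converges by Watkins' theorem. Theorem 5 shows that the on-line ε-greedy algorithm need not converge. The failure cannot be removed by a small change of the problem, by refinement, or by another learning rate satisfying B.2. The oscillation has the same order $h^2$ as the bound on the whole asymptotic error at the centres, so approximation survives although convergence fails.

Halving all spacings of a random grid gives a random grid of half the size. By the Borel–Cantelli lemma, for almost every initial grid, all sufficiently fine bisections give convergence in the setting of Theorem 2 and oscillation in the setting of Theorem 5(a).

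Condition C.2 is only a sign condition. Take one mode and two decisions. Let $a_u(y)$ be the jump probability and $w_u=\hat g(\cdot,u)/(1-\gamma+\gamma a_u)$, so that $V^*=\max(w_0,w_1)$. Substitution in (4) turns C.2 into

$$\sum_jt_j\,\partial_j(w_1-w_0)\,\partial_j\log(a_1/a_0)>0\quad\text{at }y^\circ.$$

For nearly cubic cells, this says that a decision's relative jump probability increases on crossing into the region where it is optimal. Suppose this holds at one point satisfying C.1, with all $\partial_jG(y^\circ)\ne0$ and $d\ge3$. Then Theorems 3 and 4 show that the greedy policy never settles on most fine grids.

The mechanism needs a positive probability that the position stays unchanged. No negative claim is made for transition laws with a density, and the decision set and exploration rate have been held fixed. Two questions remain open: whether the oscillating fraction can tend to one for a single problem with $d=2$, and whether Theorem 5(d) holds for $3\le d\le10$.

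## REFERENCES

Bentkus, V. and F. Götze (1997). On the lattice point problem for ellipsoids. *Acta Arithmetica*, 80, 101–125.

Benveniste, A., M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bertsekas, D. P. (1975). Convergence of discretization procedures in dynamic programming. *IEEE Trans. Automatic Control*, 20, 415–419.

Chow, C.-S. and J. N. Tsitsiklis (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automatic Control*, 36, 898–914.

Gopalan, A. and G. Thoppe (2022). Does DQN learn? arXiv:2205.13617.

Gordon, G. J. (1996). Chattering in SARSA(λ). Technical report, Carnegie Mellon University.

Kara, A. D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Machine Learning Research*, 24.

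Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly J. Mathematics*, 19, 1–26.

Krieg, D. and E. Novak (2017). A universal algorithm for multivariate integration. *Foundations of Computational Mathematics*, 17, 895–916.

Perkins, T. J. and M. D. Pendrith (2002). On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *Proc. ICML*.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

Singh, S. P., T. Jaakkola and M. I. Jordan (1995). Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems*, 7.

Source. IFAC paper on Q-Learning with discretized state and decision spaces, Theorem 5 and Section 5. The title and authors are missing from the copy used.

Watkins, C. J. C. H. (1989). *Learning from Delayed Rewards*. Ph.D. thesis, University of Cambridge.

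Young, K. and R. S. Sutton (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.
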